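# Global Optimality of Bootstrapped Value-Gradient Learning without Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-gradient learning (VGL) with a greedy policy can diverge, and the variant known to converge for general function approximators is identical to policy-gradient learning. In the known greedy-policy divergence examples, the approximator cannot represent the optimal value function. We ask what happens when it can.

For fixed-horizon problems with strongly concave total reward, we prove that VGL(λ), with explicit weights on the time steps, has finite total loss over infinitely many episodes. This holds for every linear approximator that can represent the optimal value function, every initial weight vector and every sequence of start states. No exploration is used, and full bootstrapping is allowed. An error η in representing the optimal value-gradient costs O(η²) per episode.

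For smooth models with bounded actions we then find the exact condition. Under a mild non-degeneracy assumption, VGL can be made near-optimal for every such approximator if and only if every locally extremal trajectory is optimal. The positive result extends to wide neural networks, with no assumption on representation.

Finally, we give a two-step example in which bootstrapped VGL reaches the optimum, while policy-gradient learning, residual gradients and TD(λ) are all trapped. So bootstrapping a value function can have a provable advantage over policy-gradient learning, even in a deterministic problem.

## 1. Introduction

Fairbank (2008) proposed learning the gradient of the value function along greedy trajectories, extending Dual Heuristic Programming (DHP; see Werbos, 1998) by a bootstrapping parameter λ. He showed that a trajectory whose value-gradients match their targets is locally extremal. That describes where learning should stop, but not whether it gets there.

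On that second point the findings were mostly negative. With λ = 1 and one special weighting, VGL is policy-gradient learning (PGL), which is a local search. Other variants were shown to diverge (see also Fairbank and Alonso, 2012). Fairbank concluded that these results count against using a value function. Fairbank and Alonso (2011) list convergence for λ < 1 as further work, and consider it unlikely for the update in its existing form.

However, those divergence examples fix the curvature of the value function at a wrong value. This suggests a question: *can value-gradient learning fail when the approximator is able to represent the optimal value function?*

For methods that learn values, this ability is not enough. Mehta and Meyn (2026) give a Q-learning example with two equilibria, although the true Q-function lies in the span of the basis. We show that value-gradients behave differently. The error in a target value-gradient is controlled by the error at the next state *actually visited*. As a result, a suitably weighted update moves the weights towards the optimal weights on every episode, however poor the current policy is.

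Section 2 proves this and treats concave models. Section 3 examines the choice of weighting and the dependence on the horizon. Section 4 gives the necessary and sufficient condition for general models, and the result for neural networks. Section 5 compares the four weight updates studied by Fairbank (2008) on a single example.

Several earlier results are close to ours. Nascimento and Powell (2013) prove convergence of slope learning for concave scalar storage problems, using a piecewise linear table. Evans and McGough (2018) prove convergence of least-squares "shadow-price" learning in stochastic linear-quadratic problems. Stability proofs for adaptive critics commonly require persistent excitation (Vamvoudakis and Lewis, 2010). Yang and Boyd (2023) fit value-gradients in convex stochastic control and report good performance in experiments.

Blanchet, Hao and Xu (2026) use one-step inequalities of the same kind as our Eq. 7. They obtain them from strong concavity, and use them to pass the errors of fitted critics backwards through the Bellman recursion. We claim no novelty for the corresponding Lemma 2(a). Our subject is the incremental update itself, with weights shared across time steps and a policy that changes after every episode.

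Our potential function follows the analysis of temporal-difference *prediction* by Schapire and Warmuth (1996). Our weight recursion resembles the follow-on trace of Sutton, Mahmood and White (2016).

### 1.1 Problem Notation and Definitions

**Model.** States lie in $\mathbb R^n$, and actions lie in a closed convex set $\mathcal A\subseteq\mathbb R^m$. For $0\le t<T$, action $a_t$ earns reward $r_t(x_t,a_t)$ and leads to $x_{t+1}=f_t(x_t,a_t)$. There is a final reward $r_T(x_T)$. These functions are known and continuously differentiable. The total reward from time $t$ is $R_t(x,a_t,\dots,a_{T-1})$. We write $f_x$ and $f_a$ for the *transposed* Jacobians of $f_t$. Norms are Euclidean, or the associated operator norms.

**Optimal Value Function.** Let $V^*_t(x)$ be the maximum of $R_t$ over the actions. We assume throughout that the maximum is attained and that $V_t^*$ is continuously differentiable. Put $G^*_t=\nabla V^*_t$ and $Q^*_t(x,a)=r_t(x,a)+V^*_{t+1}(f_t(x,a))$. If $a^*$ is optimal at $x$, then $Q^*_t(\cdot,a^*)\le V^*_t$ with equality at $x$, so

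$$G^*_t(x)=\partial_xQ^*_t(x,a^*).\tag{1}$$

**Episodes and Loss.** Fix sets $X_t\subseteq\mathbb R^n$ with $f_t(X_t\times\mathcal A)\subseteq X_{t+1}$. An episode may start at any time $t_0<T$, from any state of $X_{t_0}$. The start points may all be equal, or may be chosen by an adversary. The *loss* of an episode is its shortfall from the optimal total reward:

$$\mathcal L=\sum_{t=t_0}^{T-1}\ell_t,\qquad \ell_t=V^*_t(x_t)-Q^*_t(x_t,a_t).$$

Sums over $t$ without stated limits run over $t_0<t\le T$.

**Locally Extremal Trajectories.** An action $a$ is *stationary* for a function $F$ if $\nabla F(a)\cdot(a'-a)\le0$ for all $a'\in\mathcal A$. A trajectory is *locally extremal* if each action is stationary for the total reward when the other actions are held fixed.

**Greedy Policy.** The approximator is $V_t(x,w)$, for $1\le t\le T$, with $w$ in a closed convex set $W$, which may be the whole weight space. Its value-gradient $G_t(x,w)=\partial_xV_t(x,w)$ and the transposed Jacobian $\Psi_t(x,w)=\partial G_t/\partial w$ are continuous. Omitted arguments mean evaluation on the current trajectory.

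The greedy action $\pi_t(x)$ maximises $Q_t(x,a)=r_t(x,a)+V_{t+1}(f_t(x,a),w)$, and is assumed to exist. Our positive results use only that it is stationary, so a local maximiser is enough.

**Target Value-Gradient.** The target for λ = 0 is

$$D_t=\partial_xr_t+f_xG_{t+1}\quad(t<T),\qquad D_T=\nabla r_T.$$

For general λ, write $\Delta_t=G'_t-G_t$, where $G'_t$ is the target of Fairbank (2008, Eq. 6). Then

$$\Delta_T=D_T-G_T,\qquad \Delta_t=D_t-G_t+\lambda J_t\Delta_{t+1},\qquad J_t=f_x+\frac{\partial\pi_t}{\partial x}f_a.\tag{2}$$

Here we have dropped the term $(\partial\pi_t/\partial x)\,\partial_aQ_t$. It vanishes because $y\mapsto\pi_t(y)\cdot\partial_aQ_t(x_t,a_t)$ is maximal at $y=x_t$.

We let $j$ be a bound on $\|\lambda J_t\|$ during learning. For λ = 0 we take $j=0$, and no derivative of the policy is needed. For λ > 0, any chosen bound can be enforced by lowering λ at the time steps where it would fail, or where $J_t$ does not exist. The proofs allow this.

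**Weight Update.** After each episode, VGL(λ) replaces $w$ by

$$w^+=\operatorname{proj}_W(w+\alpha U),\qquad U=\sum_t\Psi_t\Omega_t\Delta_t.\tag{3}$$

Unless stated otherwise, $\Omega_t=\omega_tI$ for scalars $\omega_t>0$. The constant learning rate α > 0 is *admissible* if, in every episode,

$$\alpha\sum_t\omega_t^2\|\Psi_t\|^2\le\tfrac12.\tag{4}$$

We write $w_i$ and $\mathcal L_i$ for the weight vector and the loss in episode $i$.

**Representation Error.** For a reference vector $w^*\in W$, define

$$\eta=\sup_{t,\;x\in X_t,\;w\in W}\left|G_t(x,w)+\Psi_t(x,w)^{\mathsf T}(w^*-w)-G^*_t(x)\right|.\tag{5}$$

The approximator is *linear* if it is affine in $w$. In that case η is just the largest value of $|G_t(x,w^*)-G^*_t(x)|$. A linear approximator is *exact* if η = 0 for some $w^*$. The algorithm does not know $w^*$.

#### 1.1.1 Example - Toy Problem

The Toy Problem of Fairbank (2008) has scalar states, unbounded actions, $f_t=x+a$, $r_t=-ka^2$ for $t<T$, and $r_T=-x^2$. We take $k>0$. Its solution is

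$$V^*_t(x)=-\frac{kx^2}{T-t+k},\qquad \pi^*_t(x)=-\frac{x}{T-t+k}.$$

### 1.2 Motivation: How Errors Pass Backwards

Define the errors of the value-gradient and of its one-step target by

$$e_t=G_t-G^*_t(x_t),\qquad u_t=D_t-G^*_t(x_t).$$

For comparison, the one-step target for a *value* has error $(V_{t+1}-V^*_{t+1})(x_{t+1})-\ell_t$. This can be large even when the value at $x_{t+1}$ is correct, because the approximator may undervalue a better state that was never visited.

The error $u_t$ has no such dependence. Call $(x,a,e)$, with $x\in X_t$ and $a\in\mathcal A$, a *greedy triple* if

$$(\partial_aQ^*_t(x,a)+f_ae)\cdot(a'-a)\le0\quad\text{for all }a'\in\mathcal A.\tag{6}$$

Attach to it the quantities $u=\partial_xQ^*_t(x,a)+f_xe-G^*_t(x)$ and $\ell=V^*_t(x)-Q^*_t(x,a)$. On a greedy trajectory, $(x_t,a_t,e_{t+1})$ is a greedy triple with $u=u_t$ and $\ell=\ell_t$. We say that the model *has constants* $(\kappa,c)$, where $\kappa,c>0$, if every greedy triple satisfies

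$$|u|\le\kappa|e|,\qquad \ell\le c|e|^2.\tag{7}$$

This is a property of the model alone. In the Toy Problem, for instance, $u_t=\left(1-\frac1{T-t+k}\right)e_{t+1}$ for every approximator (see Section 3.2). The maximisation over actions has disappeared from the error equation.

## 2. Convergence of the Weight Update

The main results rest on an inequality for a single episode.

**Lemma 1** *Suppose that a greedy trajectory satisfies $|u_t|^2\le\kappa_t^2|e_{t+1}|^2+\sigma_t$ for $t_0<t<T$, where $\kappa_t>0$ and $\sigma_t\in\mathbb R$. Let*

$$\omega_1=1,\qquad\omega_{t+1}=1+(\kappa_t^2+j^2)\,\omega_t,\tag{8}$$

*and let α be admissible. Then, with $S=\sum_{t_0<t<T}\omega_t(1+j^2/\kappa_t^2)\sigma_t$,*

$$\sum_t|e_t|^2\le\frac{|w-w^*|^2-|w^+-w^*|^2}{\alpha}+2\eta^2\sum_t\omega_t^2+S.\tag{9}$$

Proof: Put $s_t=|e_t|^2+|\Delta_t|^2$. By Eq. 2, $e_T+\Delta_T=0$, and $e_t+\Delta_t=u_t+\lambda J_t\Delta_{t+1}$ for $t<T$. The Cauchy–Schwarz inequality gives

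$$|e_t+\Delta_t|^2\le(\kappa_t^2+j^2)\left(\frac{|u_t|^2}{\kappa_t^2}+|\Delta_{t+1}|^2\right)\le(\kappa_t^2+j^2)s_{t+1}+\left(1+\frac{j^2}{\kappa_t^2}\right)\sigma_t.$$

Substitute this into the identity $2e_t\cdot\Delta_t=|e_t+\Delta_t|^2-s_t$, multiply by $\omega_t$, and sum. By Eq. 8, each $s_t$ receives a coefficient of at most $-1$. Hence

$$2\sum_t\omega_t\,e_t\cdot\Delta_t\le-\sum_ts_t+S.$$

By Eq. 5, $\Psi_t^{\mathsf T}(w-w^*)$ is within η of $e_t$. Since $2\omega_t\eta|\Delta_t|\le2\omega_t^2\eta^2+\frac12|\Delta_t|^2$, it follows that

$$2(w-w^*)\cdot U\le-\sum_t|e_t|^2-\tfrac12\sum_t|\Delta_t|^2+2\eta^2\sum_t\omega_t^2+S.$$

By Eq. 4 and Cauchy–Schwarz, $\alpha|U|^2\le\frac12\sum_t|\Delta_t|^2$. Projection onto $W$ does not increase the distance to $w^*$, so

$$|w^+-w^*|^2\le|w-w^*|^2+2\alpha(w-w^*)\cdot U+\alpha^2|U|^2.\tag{10}$$

Inserting the last two bounds into Eq. 10 gives Eq. 9. ∎

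### 2.1 Concave Models

The following lemma is proven in Appendix A.

**Lemma 2**

*(a) Suppose that $Q^*_t$ is μ-strongly concave in $a$, that $\partial_xQ^*_t$ is $L$-Lipschitz in $a$, and that $\|f_x\|,\|f_a\|\le b$. Then the model has constants $\kappa=b(1+L/\mu)$ and $c=b^2/(2\mu)$. The conditions on $Q^*_t$ hold whenever each $R_t$ is strongly concave in the actions and has a Lipschitz gradient.*

*(b) Let $\mathcal A=\mathbb R^n$, $f_t=A_tx+a$ with $\|A_t\|\le1$, and $r_t=g_t(x)-k|a|^2$, where $k>0$ and the functions $g_t$ and $r_T$ are concave. Then the model has constants $\kappa=1$ and $c=1/(4k)$.*

*(c) Suppose that each $f_t$ is affine and $b$-Lipschitz, each reward is jointly μ-strongly concave in its arguments, and each $G^*_t$ is $L$-Lipschitz. Let $h$ divide $T$, with*

$$h\ge(1+Lb^2/\mu)\ln(L/\mu).$$

*Then the model obtained by merging each block of $h$ time steps into one has constants $\kappa=1$ and $c=1/(2\mu)$.*

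Part (a) allows nonlinear dynamics and saturated actions. Part (b) contains the Toy Problem.

**Theorem 3** *Let the model have constants $(\kappa,c)$. Put $\theta=\kappa^2+j^2$ and $\omega_t=1+\theta+\dots+\theta^{t-1}$, and let α be admissible. Then for every approximator, every $w_1,w^*\in W$, every sequence of start points and every $N$,*

$$\sum_{i=1}^N\mathcal L_i\le c\left(\frac{|w_1-w^*|^2}{\alpha}+2N\eta^2\sum_{t=1}^T\omega_t^2\right).\tag{11}$$

*If η = 0, then $|w_i-w^*|$ never increases and $\sum_{i=1}^\infty\mathcal L_i<\infty$. In particular $\mathcal L_i\to0$.*

Proof: Apply Lemma 1 with $\kappa_t=\kappa$ and $\sigma_t=0$. By Eq. 7, $\mathcal L\le c\sum_t|e_t|^2$. Sum Eq. 9 over the episodes. When η = 0, the monotonicity follows because the left side of Eq. 9 is non-negative. ∎

**Remark:** An admissible α exists whenever $\Psi_t$ is bounded. If η = 0, it is enough that $\Psi_t$ be bounded on the greedy trajectories of weight vectors within distance $|w_1-w^*|$ of $w^*$, since learning never leaves that ball. Eq. 11 needs no independence of the features and no coverage of the state space.

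### 2.2 Stochastic Models

Suppose that $x_{t+1}=f_t(x_t,a_t,\xi_t)$, where the $\xi_t$ are independent and take finitely many values with known probabilities. Let $V^*_t$ be the optimal expected total reward, and define $Q_t$, $Q^*_t$ and $D_t$ by averaging over $\xi_t$. The update still uses one sampled trajectory.

**Corollary 4** *If $Q_t^*$, $f_x$ and $f_a$ satisfy the conditions of Lemma 2(a), then for λ = 0 the bound in Eq. 11 holds in expectation. If η = 0, then $\sum_i\mathcal L_i<\infty$ almost surely.*

Proof: Let $\mathbb E_t$ average over $\xi_t$. In the proof of Lemma 2(a), replace $f_ae$ and $f_xe$ by $\mathbb E_t[f_ae_{t+1}]$ and $\mathbb E_t[f_xe_{t+1}]$. Jensen's inequality then gives $|u_t|^2\le\kappa^2\mathbb E_t|e_{t+1}|^2$ and $\ell_t\le c\,\mathbb E_t|e_{t+1}|^2$. Apply Lemma 1 with $\sigma_t=|u_t|^2-\kappa^2|e_{t+1}|^2$. Then $\mathbb ES\le0$, so we may take expectations and sum as before. ∎

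## 3. The Choice of Weighting

The weights of Theorem 3 can grow exponentially with the horizon. This section shows when they are unnecessary, and that such growth is sometimes unavoidable.

### 3.1 The Identity Weighting

**Theorem 5** *Let the model have constants $(1,c)$ and let the approximator be exact. Then VGL(0), with $\Omega_t=I$ and admissible α, satisfies*

$$\sum_{i=1}^\infty\mathcal L_i\le\frac{c\,T(T+1)\,|w_1-w^*|^2}{\alpha}.$$

Proof: Here $e_t+\Delta_t=u_t$, $|u_t|\le|e_{t+1}|$ and $u_T=0$. Therefore

$$2(w-w^*)\cdot U=\sum_t\left(|u_t|^2-|e_t|^2-|\Delta_t|^2\right)\le-\sum_t|\Delta_t|^2.$$

By Eqs. 4 and 10, each episode lowers $|w-w^*|^2$ by at least $\frac\alpha2\sum_t|\Delta_t|^2$. Also $|e_t|\le|\Delta_t|+\dots+|\Delta_T|$, by backward induction. Cauchy–Schwarz then gives $\sum_t|e_t|^2\le\frac12T(T+1)\sum_t|\Delta_t|^2$. Apply Eq. 7 and sum over the episodes. ∎

So the unweighted DHP update succeeds on every model of Lemma 2(b), with a bound polynomial in the horizon. It also succeeds on the models of Lemma 2(c), provided the greedy policy chooses $h$ actions at a time. For stabilisable systems with unbounded actions and uniformly smooth rewards, the required $h$ does not grow with $T$ (see the end of Appendix A).

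### 3.2 An Exact Criterion for Linear-Quadratic Models

Let the dynamics be affine and the rewards quadratic, with $\mathcal A=\mathbb R^m$ and each $Q^*_t$ strictly concave in $a$. Let $M_t=f_x+(\partial\pi^*_t/\partial x)f_a$. For fixed matrices $\Omega_t$, define the quadratic form

$$P(v)=\sum_{t=1}^Tv_t^{\mathsf T}\Omega_tv_t-\sum_{t=1}^{T-1}v_t^{\mathsf T}\Omega_tM_tv_{t+1}.$$

**Proposition 6** *Consider VGL(0), with episodes starting at time 0. If $P$ is positive definite, then every exact approximator with bounded $\Psi_t$ has $e_t\to0$ and finite total loss, for all small α. Otherwise there is an exact approximator, with one weight and constant $\Psi_t$, for which the errors tend to zero for no α > 0 and no $w_1\ne w^*$. If $P$ takes a negative value, this approximator can be chosen so that its weight diverges.*

Proof: Write $Q^*_t=V^*_t(x)-\frac12(a-\pi^*_t(x))^{\mathsf T}B_t(a-\pi^*_t(x))$, with $B_t$ positive definite. Then $\partial_xQ^*_t=G^*_t-(\partial\pi^*_t/\partial x)\,\partial_aQ^*_t$. Eq. 6 gives $\partial_aQ^*_t=-f_ae_{t+1}$. Hence $u_t=M_te_{t+1}$ and $\ell_t=O(|e_{t+1}|^2)$.

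For an exact approximator it follows that $(w-w^*)\cdot U=-P(e)$ and $|U|^2=O(\sum_t|e_t|^2)$. If $P$ is positive definite and α is small, Eq. 10 shows that $\sum_t|e_t|^2$ is summable over the episodes.

If $P(v)\le0$ for some $v\ne0$, take $W=\mathbb R$ and $V_t(x,w)=V^*_t(x)+w\,v_t\cdot x$. Then $e_t=wv_t$ and $w^+=(1-\alpha P(v))w$. ∎

For scalar weights, restricting $P$ to two adjacent time steps shows that positive definiteness requires $\omega_{t+1}>\frac14\|M_t\|^2\omega_t$. The best κ at step $t$ is $\|M_t\|$. So the growth factor $\kappa^2$ in Theorem 3 cannot in general be lowered below $\kappa^2/4$.

## 4. General Models

In this section $\mathcal A$ and the sets $X_t$ are compact. Call the model *trap-free* if every locally extremal trajectory starting in one of the $X_t$ is optimal. This is a purely qualitative condition, and it needs no concavity.

**Lemma 7** *If the model is trap-free, then for every σ > 0 there is $K(\sigma)\ge1$ such that all greedy triples satisfy $|u|^2+\ell\le K(\sigma)|e|^2+\sigma$.*

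Proof: First consider a greedy triple $(x,a,0)$. Follow $a$ by actions that are optimal from $y=f_t(x,a)$. These later actions are stationary for $R_t$, since they maximise it. With them held fixed, $R_{t+1}\le V^*_{t+1}$ with equality at $y$, so the two functions have the same gradient there. Hence $\partial R_t/\partial a_t=\partial_aQ^*_t$, and $a$ is stationary for $R_t$ by Eq. 6. The trajectory is locally extremal, and therefore optimal. Thus $\ell=0$, and $u=0$ by Eq. 1.

Now suppose the lemma fails for some σ. Then there are greedy triples with $|u_\nu|^2+\ell_\nu>\nu|e_\nu|^2+\sigma$ for $\nu=1,2,\dots$. By compactness the left side is at most $C(1+|e_\nu|^2)$ for a constant $C$, so $e_\nu\to0$. A subsequence with a common time step converges to a greedy triple $(x,a,0)$. By continuity it has $|u|^2+\ell\ge\sigma$, which is a contradiction. ∎

**Theorem 8**

*(a) Let the model be trap-free. For every ε > 0 and $j\ge0$ there are weights $\omega_t$ and a constant $C$, depending only on the model, ε and $j$, with the following property. For every approximator, every $w_1,w^*\in W$, every admissible α and every sequence of start points, VGL(λ) satisfies*

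$$\frac1N\sum_{i=1}^N\mathcal L_i\le\varepsilon+C\left(\frac{|w_1-w^*|^2}{\alpha N}+\eta^2\right)\quad\text{for all }N.$$

*(b) Let the model be twice continuously differentiable and not trap-free. Suppose that $|f_t(x,a)-f_t(x,a')|\ge\delta|a-a'|$ for some δ > 0. Then there are an exact approximator with one weight, an initial weight and a start point for which VGL(λ) has the same positive loss in every episode, whatever λ, $\Omega_t$ and α are used.*

Proof of (a): Put $K_0=K(\varepsilon/(2T))$. By Lemma 7, $\mathcal L\le K_0\sum_t|e_t|^2+\varepsilon/2$. Starting from $\omega_1=1$, define in turn

$$\sigma_t=\frac{\varepsilon}{2TK_0(1+j^2)\,\omega_t},\qquad\kappa_t^2=K(\sigma_t),$$

and then $\omega_{t+1}$ by Eq. 8. This is not circular, since $\omega_t$ depends only on earlier tolerances. Lemma 7 supplies the hypothesis of Lemma 1. Since $\kappa_t\ge1$, we have $S\le\varepsilon/(2K_0)$. Summing Eq. 9 over the episodes proves the claim, with $C=2K_0\sum_{t=1}^T\omega_t^2$.

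Proof of (b): Take a suboptimal locally extremal trajectory $(\bar x_t,\bar a_t)$, and put $p_t=\partial_xR_t$ along it. Then $p_T=\nabla r_T$ and $p_t=\partial_xr_t+f_xp_{t+1}$. Also $\bar a_t$ is stationary for

$$F_t(a)=r_t(\bar x_t,a)+p_{t+1}\cdot f_t(\bar x_t,a).$$

By Taylor's theorem there is a constant $C_0\ge0$ with $F_t(a)\le F_t(\bar a_t)+C_0|a-\bar a_t|^2$ on $\mathcal A$. Choose $B>C_0/\delta^2$. For $t>t_0$ set

$$V_t(x,w)=(1-w)V^*_t(x)+w\left(p_t\cdot x-B|x-\bar x_t|^2\right),$$

and set $V_t=V^*_t$ at earlier times. This approximator is exact, with $w^*=0$.

At $w=1$ we have $Q_t(\bar x_t,a)=F_t(a)-B|f_t(\bar x_t,a)-\bar x_{t+1}|^2$, whose unique maximiser is $\bar a_t$. So the greedy policy reproduces the chosen trajectory. Along it $G_t=p_t=D_t$, so every $\Delta_t$ vanishes and the weight never changes. ∎

### 4.1 Neural Networks

Let "sig" be the logistic function, and consider the network

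$$V_t(x,w)=\frac1{\sqrt H}\sum_{l=1}^Hy_l\,\operatorname{sig}\big(v_l\cdot(x,t,1)\big),\qquad w=(y,v).$$

Initially $y=0$, and the $v_l$ are independent and uniform on $[-1,1]^{n+2}$. Both layers are trained by Eq. 3, with $W$ the ball of radius ρ about the initial weights.

**Corollary 9** *Let the model be trap-free, and fix ε > 0 and $j\ge0$. There are $\omega_t$, ρ, α and $N_0$, all independent of $H$, such that the following holds with probability tending to one as $H\to\infty$. For every sequence of start points and every $N\ge N_0$, the average loss of the first $N$ episodes is at most ε.*

The proof is in Appendix B.

## 5. Comparison of Algorithms on the Toy Problem

Fairbank (2008, Table 1) compares four weight updates:

- **VGL(λ)** is Eq. 3 with $\Omega_t=I$.
- **VGLΩ(λ)** is Eq. 3 with $\Omega_{t+1}=-f_a^{\mathsf T}(\partial_a^2Q_t)^{-1}f_a$. For λ = 1 this is PGL.
- **VGLRG(λ)** is full gradient descent on $\frac12\sum_t\omega_t|\Delta_t|^2$.
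- **VL(λ)** is TD(λ). Its direction is $\sum_t\omega_t(\partial V_t/\partial w)(V'_t-V_t)$, where $V'_T=r_T$ and $V'_t=r_t+\lambda V'_{t+1}+(1-\lambda)V_{t+1}$.

We have added weights $\omega_t$ to the last two, to show that no fixed reweighting gives them our guarantee.

Take the Toy Problem with $T=2$, $k=1$ and $x_0=0$. Let $W=[0,\infty)$, β > 0 and

$$V_1(x,w)=-\tfrac12x^2+w\left(3x-\tfrac32\right),\qquad V_2(x,w)=-x^2-w\beta(x-1)^2.$$

This approximator is exact, with $w^*=0$, and it is strictly concave in $x$.

**Theorem 10** *Fix any $\omega_1,\omega_2>0$. For all sufficiently large β and every $\lambda\in[0,1]$:*

*(a) VGL(λ) converges geometrically to $w^*$ from every initial weight.*

*(b) For all small α, none of VGLΩ(λ), VGLRG(λ) and VL(λ) ever leaves the interval $[\frac14,2]$, on which the loss exceeds 1. The same holds for the mean update of VL(λ) under sufficiently small Gaussian action noise.*

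Proof: Put $q=1/(2+\beta w)$. Maximising $Q_0$ and $Q_1$ gives

$$x_1=w,\qquad x_2=q(x_1+\beta w)=1-q(2-w),\qquad J_1=q.$$

Using $\beta wq=1-2q$, we obtain

$$e_1=3w,\qquad e_2=2(1-2q)(2-w),\qquad\Delta_1=\left(\tfrac12-\lambda q\right)e_2-e_1,\qquad\Delta_2=-e_2.$$

Also $e_t=w\Psi_t$. Since $0\le\frac12-\lambda q\le\frac12$, the VGL(λ) direction satisfies

$$wU=-e_1^2+\left(\tfrac12-\lambda q\right)e_1e_2-e_2^2\le-\tfrac34(e_1^2+e_2^2)\le-\tfrac{27}4w^2,$$

and $U=0$ at $w=0$. Hence $0\le w^+\le\max(0,1-27\alpha/4)\,w$, which proves (a).

For (b), let $\beta\to\infty$. Both $q$ and $dq/dw$ tend to zero uniformly on $[\frac14,2]$. So $x_2\to1$, $\Delta_1\to2-4w$ and $\Delta_2\to-2(2-w)$, together with their derivatives, uniformly in $w$ and λ.

The two weights of VGLΩ are $\frac13$ and $q/2$, and $\Psi_2=e_2/w$ stays bounded. For VL we have $\partial V_1/\partial w=3w-\frac32$ and $V'_1-V_1\to-\frac12(4-7w+7w^2)$. Its second term is $-\omega_2w(\partial V_2/\partial w)^2$, where $\partial V_2/\partial w=-q(1-2q)(2-w)^2/w\to0$. This gives the limits in Table 1.

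| Algorithm | Limiting update direction |
|---|---|
| VGLΩ(λ) | $2-4w$ |
| VGLRG(λ) | $4\omega_1(2-4w)+4\omega_2(2-w)$ |
| VL(λ) | $\frac34\omega_1(1-2w)(4-7w+7w^2)$ |

Table 1: Update directions on $[\frac14,2]$ as $\beta\to\infty$.

Each direction is positive at $w=\frac14$ and negative at $w=2$. These signs persist for large β. They also persist under small noise, because the mean VL direction is a polynomial in the noise level, with coefficients smooth in $w$.

For small α, the map $w\mapsto w+\alpha U(w)$ is increasing on the interval and moves both endpoints inwards. It therefore maps the interval into itself. Finally, the loss tends uniformly to $w^2+(1-w)^2+1\ge\frac32$. ∎

## 6. Conclusions

- Bootstrapped VGL with a greedy policy has a global guarantee. On strongly concave models with an exact approximator, its total loss is finite, without exploration (Theorem 3).
- For smooth models with bounded actions, the only obstruction to near-optimal learning with an exact approximator is a locally extremal trajectory that is not optimal (Theorem 8). Wide neural networks inherit the guarantee (Corollary 9).
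- Later time steps may need more weight than earlier ones. For linear-quadratic models the requirement is given exactly by Proposition 6.
- PGL, residual gradients and TD(λ) do not share the guarantee, even on the two-step Toy Problem (Theorem 10).

The results assume a known model, a fixed horizon and a differentiable optimal value function. The constants can be exponential in the horizon in Theorem 3, and are not explicit in Theorem 8. We prove nothing about convergence to local optima in models that are not trap-free.

## Appendix A. Constants for Concave Models

This appendix proves Lemma 2.

**Part (a).** Take a greedy triple. Let $a^*$ be the optimal action, $d=|a^*-a|$ and $g=\partial_aQ^*_t(x,a)$. Strong concavity and the stationarity of $a^*$ give the first inequality below, and Eq. 6 gives the second:

$$\mu d^2\le g\cdot(a^*-a)\le b|e|d.$$

So $d\le b|e|/\mu$. By Eq. 1, $|u|\le Ld+b|e|\le b(1+L/\mu)|e|$. Strong concavity also gives

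$$\ell\le g\cdot(a^*-a)-\tfrac\mu2d^2\le\frac{b^2|e|^2}{2\mu}.$$

Now suppose each $R_t$ is μ-strongly concave in the actions, with an $L_0$-Lipschitz gradient. Maximising over the later actions preserves strong concavity in $a$. Their maximiser is unique and $(L_0/\mu)$-Lipschitz in $(x,a)$, by the same stationarity argument. At that maximiser $\partial_xQ^*_t=\partial_xR_t$, as in Eq. 1. So we may take $L=L_0(1+L_0/\mu)$. ∎

**Part (b).** Each $V^*_t$ is concave, by backward induction. Let $y=A_tx+a$ and $y^*=A_tx+a^*$. Stationarity gives $2ka=G^*_{t+1}(y)+e$ and $2ka^*=G^*_{t+1}(y^*)$. Put $z=2k(y-y^*)$. Then

$$e=z-\left(G^*_{t+1}(y)-G^*_{t+1}(y^*)\right),\qquad u=A_t^{\mathsf T}z.$$

Concavity gives $e\cdot z\ge|z|^2$, so $|u|\le|z|\le|e|$. The bound on $\ell$ follows as in part (a), with $\mu=2k$ and $b=1$. ∎

**Part (c).** Exponential decay of sensitivity in convex control is well known (see, for example, Lin et al., 2021). We derive the form needed here by duality. Define

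$$\Phi_t(x,p)=\max_y\left[V^*_t(y)-V^*_t(x)-p\cdot(y-x)\right].$$

Each $V^*_t$ is μ-strongly concave, by backward induction, and has an $L$-Lipschitz gradient. Therefore

$$\frac{|p-G^*_t(x)|^2}{2L}\le\Phi_t(x,p)\le\frac{|p-G^*_t(x)|^2}{2\mu}.\tag{12}$$

Consider one original time step $x'=f_t(x,a)$, with loss $\ell_t$. Suppose that $a$ is stationary for $r_t(x,\cdot)+p'\cdot f_t(x,\cdot)$, and put $p=\partial_xr_t+f_xp'$. We claim that

$$\Phi_t(x,p)+\ell_t\le\tau\,\Phi_{t+1}(x',p'),\qquad\tau=\frac{Lb^2}{\mu+Lb^2}.\tag{13}$$

The function $F(y,a')=r_t(y,a')+p'\cdot f_t(y,a')-p\cdot y$ is μ-strongly concave and is stationary at $(x,a)$. Take any state $y$, with optimal action $a'$ and successor $y'$, and put $d=|y'-x'|$. Then $F(y,a')-F(x,a)\le-\mu d^2/(2b^2)$. Writing $\varphi=\Phi_{t+1}(\cdot,p')$, we have

$$
\begin{aligned}
V^*_t(y)-V^*_t(x)-p\cdot(y-x)+\ell_t&=F(y,a')-F(x,a)+\varphi(x')-\varphi(y')\\
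&\le\varphi(x')-\left(\varphi(y')+\frac{\mu d^2}{2b^2}\right).
\end{aligned}
$$

The function φ is non-negative with an $L$-Lipschitz gradient, so $|\nabla\varphi|^2\le2L\varphi$. Hence

$$\varphi(x')\le\left(\sqrt{\varphi(y')}+d\sqrt{L/2}\right)^2\le\left(1+\frac{Lb^2}\mu\right)\left(\varphi(y')+\frac{\mu d^2}{2b^2}\right).$$

Combining the last two displays and maximising over $y$ proves Eq. 13.

Now take a greedy triple of the merged model, for the block from time $t$ to time $t+h$. Put $p_{t+h}=G^*_{t+h}(x_{t+h})+e$, and put $p_s=\partial_xr_s+f_xp_{s+1}$ within the block. Eq. 6 says that each $a_s$ is stationary in the sense needed for Eq. 13. Also $p_t=G^*_t(x_t)+u$. Iterating Eq. 13 and using Eq. 12 gives

$$|u|^2\le\frac L\mu\,\tau^h|e|^2,\qquad\ell=\sum_{s=t}^{t+h-1}\ell_s\le\frac{|e|^2}{2\mu}.$$

Since $\tau\le\exp\left(-1/(1+Lb^2/\mu)\right)$, the choice of $h$ gives $(L/\mu)\tau^h\le1$. ∎

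**Remark:** Suppose the dynamics are time-invariant and stabilisable, $\mathcal A=\mathbb R^m$, and the reward gradients are uniformly Lipschitz. Then $L$ can be taken independent of $T$. To see this, add a stabilising linear feedback of the state deviation to the actions that are optimal from $x$. The resulting total reward is a lower bound on $V^*_t$ that touches it at $x$. The Lipschitz constant of its gradient is bounded by a convergent geometric series. A concave function with such a lower bound at every point obeys the same bound on the Lipschitz constant of its gradient.

## Appendix B. Proof for Neural Networks

This appendix proves Corollary 9. The density argument is that of Leshno et al. (1993). Projection onto a ball about the initial weights follows Cai et al. (2019).

Take the weights $\omega_t$ from Theorem 8(a), with tolerance ε/3. Fix δ > 0, and write $\chi(v)=\partial_x\operatorname{sig}(v\cdot(x,t,1))$. All bounds below are uniform over $t$ and $x\in X_t$.

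**Approximation.** By Weierstrass approximation with first derivatives, and interpolation in $t$, some polynomial in $(x,t)$ has $x$-gradient within δ/2 of $G^*_t$. Every monomial is a multiple of a partial derivative of $\operatorname{sig}(v\cdot(x,t,1))$ with respect to $v$, taken at a point $(0,0,\vartheta)$ with $|\vartheta|<1$. This holds because no derivative of sig vanishes on a whole interval. Replacing these derivatives by finite differences gives a finite sum $\sum_\nu\bar y_\nu\chi(\bar v_\nu)$ within δ of $G^*_t$, with distinct points $\bar v_\nu\in(-1,1)^{n+2}$.

**The reference vector.** Surround the $\bar v_\nu$ by disjoint boxes in the cube, small enough that moving each point within its box changes the sum by at most δ. Let each box have probability at least $2p>0$. With probability tending to one, every box ν contains $H_\nu\ge pH$ of the initial vectors $v^0_l$.

Put $y^*_l=\bar y_\nu\sqrt H/H_\nu$ for units in box ν, and $y^*_l=0$ for the other units. Let $w^*=(y^*,v^0)$. Then $|G_t(x,w^*)-G^*_t(x)|\le2\delta$ and $|y^*|\le|\bar y|/\sqrt p$. So $w^*\in W$ if we take $\rho=1+|\bar y|/\sqrt p$.

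**Representation error.** For $w\in W$, every $v_l$ lies within ρ of the initial cube. On that set, χ and its derivative χ′ are bounded by a constant $C_1$ independent of $H$. By Cauchy–Schwarz, $\|\Psi_t\|\le C_1(1+\rho)$, so a single α is admissible for all $H$. Moreover,

$$G_t(x,w)+\Psi_t^{\mathsf T}(w^*-w)-G_t(x,w^*)=\frac1{\sqrt H}\sum_l\left[y^*_l\big(\chi(v_l)-\chi(v^0_l)\big)+y_l\chi'(v_l)(v^0_l-v_l)\right].$$

By Cauchy–Schwarz this has norm at most $2C_1\rho^2/\sqrt H$. Hence $\eta\le3\delta$ for large $H$, and Theorem 8(a) bounds the average loss by

$$\frac\varepsilon3+\frac{C\rho^2}{\alpha N}+9C\delta^2.$$

The constant $C$ does not depend on δ. Choose δ, and then $N_0$, so that each of the last two terms is at most ε/3. ∎
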